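# Optimal Anytime Estimation of a Drifting Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

An anytime estimator outputs an interval after each trial, and with high probability all its intervals must contain the mean. For bounded i.i.d. trials of variance σ², Gavaldà obtained margins arbitrarily close to $\sigma\sqrt{2\ln\ln t/t}$, and asked what can be done when the mean changes over time. We answer this for independent trials whose mean moves by at most $d_t$ at step $t$. For every sequence $d_t$, an explicit series decides which margins are attainable, up to a factor $1+o(1)$. The i.i.d. margin survives drift $o(t^{-3/2}\sqrt{\ln\ln t})$, and this order is sharp. For $d_t\sim Lt^{-\alpha}$, $0<\alpha<3/2$, we also find the best margin of such an estimator when the trials turn out to be i.i.d. At every nondegenerate distribution it is $(\sqrt2-1)^{2/3}$ times the worst-case margin, and one estimator attains both.

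## 1 Introduction

Consider an algorithm that reads independent trials $X_1,X_2,\dots$ with values in a known interval, which we rescale to $[0,1]$. After trial $t$ it reports an estimate $\hat\mu_t$ of the mean and a margin $\epsilon_t$. With probability $1-\delta$, no report may ever be wrong.

The main theorem of Gavaldà [7, Theorem 14] treats identically distributed trials of unknown variance $\sigma^2$. In terms of absolute error, it achieves, for any $\lambda>1$,
$$\epsilon_t\le\lambda\,\sigma\sqrt{2(\ln(1/\delta)+\ln\ln t)/t}\;(1+o(1)).\tag{1}$$
That paper sketches a lower bound for Bernoulli trials. Its last section asks for estimators that stay correct at all times while the distribution slowly changes.

Our main result extends both the upper and the lower bound to that setting. The algorithm knows only a bound $d_t$ on the change of the mean at step $t$, and it must cover the *current* mean. We characterize the attainable margins for arbitrary $d_t$, with the exact leading constant. The lower bound applies to all estimators, near every bounded distribution of positive variance. The case $d_t=0$ gives (1) with $\lambda=1$.

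A second result determines the cost of this protection on the i.i.d. inputs of [7]. Under polynomial drift bounds, an estimator can reduce its margin on all such inputs by the factor $(\sqrt2-1)^{2/3}\approx0.556$. No estimator can do better, even at a single distribution.

Section 2 gives definitions and compares our results with earlier ones. Section 3 develops the deviation bounds. Sections 4 and 5 contain the algorithms and the lower bounds, and Section 6 lists open questions. Lemmas are proved in the Appendix.

## 2 Estimators under Drift and Previous Results

**Definition 1** *A* budget *is a sequence of numbers $d_t\ge0$, $t\ge2$. Put $D_1=0$ and $D_t=d_2+\dots+d_t$. A sequence of independent variables $X_t\in[0,1]$ with means $\mu_t$ is* admissible *if $|\mu_t-\mu_{t-1}|\le d_t$ for all $t\ge 2$. We write $\bar\sigma^2=\limsup_t\mathrm{Var}(X_t)$.*

**Definition 2** *An* anytime estimator *knows the budget and $\delta\in(0,1)$, may be randomized, and outputs $(\hat\mu_t,\epsilon_t)$ after reading $X_t$. It is* correct *if, on every admissible sequence,*
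$$\Pr[\,\forall t:\ |\hat\mu_t-\mu_t|\le\epsilon_t\,]\ge1-\delta .$$

Remarks:

- Margins are absolute. If $\hat\mu_t>\epsilon_t$, then $\epsilon_t/(\hat\mu_t-\epsilon_t)$ is a valid relative margin in the sense of [7].
- Limits are taken with $\delta$ fixed, so the term $\ln(1/\delta)$ in (1) is absorbed by the $o(1)$.
- Countably many estimators can be *combined*. Run the $j$th with error probability $\delta2^{-j}$, and at time $t$ output the narrowest interval among the first $t$ estimators. The result is correct, and is eventually at least as good as each component.

The closest known results are these.

1. For a constant mean, anytime intervals go back to Darling and Robbins [2]. Variance-adaptive versions with iterated-logarithm width appear in [9, 15]. Ramdas and Martinez-Taboada [16] attain (1) with $\lambda=1$, even for sub-Gaussian martingale differences. Howard et al. [9] allow changing means, but cover their running average.
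2. Farrell [6] and Duchi and Haque [5] show that the iterated logarithm is necessary. The bound in [5] holds for arbitrary estimators in general models, up to a constant factor.
3. For drifting distributions, [1] gives an adaptive window algorithm, and [13] gives minimax rates for the risk at one time and for the average risk.
4. In offline Lipschitz regression, Korostelev [11] and Donoho [3] found the exact minimax constant for the uniform norm. Confidence bands in that model cannot have smaller order of width at constant functions [8].

These results do not determine the best anytime margin for a moving mean, either in the worst case or on i.i.d. inputs. Our answer uses the following series.

**Definition 3** *A* target *is a positive nonincreasing sequence $w_t\to0$. For $x,\sigma>0$ let*
$$R_t(x)=\sum_{s\le t}(x-D_t+D_s)_+^2,\qquad 
S(w,\sigma)=\sum_{t\ge2}\Big(1-\frac{w_t}{w_{t-1}+d_t}\Big)\exp\Big(-\frac{R_t(w_t)}{2\sigma^2}\Big).$$

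The first factor is the fraction of the interval that must be discarded at step $t$. The second measures the risk of discarding it.

We prove that margin $(1+o(1))w_t$ is attainable at variance $\sigma^2$ if $S(w,\sigma)<\infty$ (Theorem 10). If $S(w,\sigma)=\infty$, then $\lambda w_t$ is unattainable for every $\lambda<1$ (Theorem 14). No regularity of the budget is needed.

For two kinds of budget the answer is explicit. Let $r_t=\sqrt{2\ln\ln t/t}$. Call the budget *slow* if $2td_t/r_t\to\tau\in[0,\infty)$, and in that case put
$$w_t^*(\sigma)=y\,r_t,\qquad\text{where } y>0 \text{ solves }\quad y^2-2\tau y+2\tau^2\ln(1+y/\tau)=\sigma^2 .\tag{2}$$
For $\tau=0$ this means $y=\sigma$, while $y>\sigma$ for every $\tau>0$. Call the budget *fast* if $d_t\sim Lt^{-\alpha}$ with $L>0$ and $0<\alpha<3/2$, and in that case put
$$w_t^*(\sigma)=\big(6\kappa\sigma^2Lt^{-\alpha}\ln t\big)^{1/3},\qquad\kappa=1-2\alpha/3 .\tag{3}$$
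We adjust finitely many initial values so that these are targets. They are the optimal worst-case margins (Corollaries 11 and 15).

For fast budgets, the optimal margin on i.i.d. inputs is $c\,w_t^*(\sigma)$ (Theorems 12 and 16), where throughout
$$c=(\sqrt2-1)^{2/3}.$$

## 3 Large Deviation Bounds for Weighted Sums

### 3.1 Preliminaries

We use Bernstein's inequality (see [7, Lemma 8]) and Kolmogorov's converse [12, Lemma 8.1].

**Lemma 4** *Let $Z$ be a finite sum of independent centered variables, each bounded by $a$ in absolute value. Let $s^2=\mathrm{Var}(Z)$ and $z>0$.*

*1) $\Pr[Z>z]\le\exp\big(-z^2/(2s^2+2az/3)\big)$.*

*2) For every $\eta>0$ there is $K$, depending only on $\eta$, such that $\Pr[Z>z]\ge\exp\big(-(1+\eta)z^2/(2s^2)\big)$ whenever $z\ge Ks$ and $az\le s^2/K$.*

Given weights $\pi_s\ge0$ with sum 1, the *sample variance* is $\hat v=\sum\pi_sX_s^2-(\sum\pi_sX_s)^2$. It estimates $\bar v=\sum\pi_s\mathrm{Var}(X_s)$.

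**Lemma 5** *Suppose that all $\pi_s\le\nu$, and that the means of the trials with $\pi_s>0$ lie in an interval of length $x$. Then $\bar v-\nu\le E\hat v\le\bar v+x^2$. For $u>0$, each of the events $\hat v\ge E\hat v+u$ and $\hat v\le E\hat v-u$ has probability at most $\exp(-u^2/(2\nu))$.*

The next lemma replaces the series by a sum over checkpoints.

**Lemma 6** *Fix $w$ and $\sigma$. Let $p_t=\exp(-R_t(w_t)/(2\sigma^2))$ and $a_t=D_t-w_t$.*

*1) If $S(w,\sigma)<\infty$ and $\eta>0$, there is an infinite set $\mathcal T$ of times with $\sum_{t\in\mathcal T}p_t<\infty$ and the following property. For all large $t$, the last $s\in\mathcal T$ with $s\le t$ satisfies $w_s+D_t-D_s\le e^\eta w_t$.*

*2) If $S(w,\sigma)=\infty$ and $K$ is a positive integer, there are times $t_1<t_2<\cdots$ with $\sum_kp_{t_k}=\infty$ and $a_{t_{k+1}}-a_{t_k}\ge Kw_{t_{k+1}}$.*

### 3.2 General Bounds

Fix a time $t$, a margin $x>0$ and a guess $v>0$ for the variance. For $s\le t$ let $g_s=(x-D_t+D_s)_+$. These are one-sided versions of the optimal-recovery weights of [3, 11]. Put
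$$\tilde\mu_t(x)=\sum_{s\le t}g_sX_s\Big/\sum_{s\le t}g_s ,$$
and let $\hat v$ be the sample variance with weights $g_s^2/R_t(x)$. We say that $(t,x,v)$ *passes* if
$$\hat v+x/\sqrt v+x/3+x^2/R_t(x)\le v .$$

**Theorem 7** *On every admissible sequence,*
$$\Pr[\,(t,x,v)\text{ passes and }|\tilde\mu_t(x)-\mu_t|>x\,]\le2\exp\big(-R_t(x)/(2v)\big).$$

**Proof.** Write $R=R_t(x)=\sum g_s^2$. If $g_s>0$, then $|\mu_s-\mu_t|\le x-g_s$. Hence
$$\Big|\sum g_s(\mu_s-\mu_t)\Big|\le x\sum g_s-R .$$
An error larger than $x$ therefore requires $|\sum g_s(X_s-\mu_s)|>R$. This sum has variance $\bar vR$ and terms bounded by $x$. If $\bar v+x/3\le v$, Bernstein's inequality gives the claim.

Otherwise apply Lemma 5 with $\nu=x^2/R$. It gives $E\hat v>v-x/3-\nu$, so passing requires $\hat v\le E\hat v-x/\sqrt v$. This has probability at most $\exp(-R/(2v))$. ∎ (Theorem 7)

For the converse, let $P$ be a distribution on $[0,1]$ with mean $\mu$ and variance $\sigma^2>0$. For $|\theta|<\sigma^2$, define $P_\theta$ by
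$$\frac{dP_\theta}{dP}(x)=1+\theta\,\frac{x-\mu}{\sigma^2}.$$
It has mean $\mu+\theta$ and variance $\sigma^2+O(\theta)$. It is Bernoulli if $P$ is.

**Lemma 8** *For every $P$ and $\eta>0$ there is $\theta_0>0$ with the following property. Let $Q=\prod_{s\le t}P_{\theta_s}$ and $Q'=\prod_{s\le t}P_{\theta'_s}$, with all $|\theta_s|,|\theta_s'|\le\theta_0$, and let $I=\sum(\theta_s-\theta'_s)^2/(2\sigma^2)$. For every event $B$ and every $A>0$,*
$$Q'(B)\ge e^{-(1+\eta)I-A}\Big(Q(B)-\frac2{\eta A}\Big).$$

### 3.3 Special cases: slow and fast budgets

**Proposition 9** *For a slow or fast budget and any $\sigma>0$, the series $S(\lambda w^*(\sigma),\sigma)$ converges if $\lambda>1$ and diverges if $0<\lambda<1$.*

**Proof.** For a slow budget and fixed $u\in(0,1]$, we have $(D_t-D_{\lceil ut\rceil})/r_t\to\tau(u^{-1/2}-1)$. By dominated convergence, $R_t(yr_t)\sim2\Psi(y)\ln\ln t$, where
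$$\Psi(y)=\int_0^1\big(y-\tau(u^{-1/2}-1)\big)_+^2\,du .$$
This function is strictly increasing, and integration shows that it equals the left side of the equation in (2). For the target $yr_t$, the first factor of the series has order $1/t$. So the terms are $t^{-1}(\ln t)^{-\Psi(y)/\sigma^2+o(1)}$, which proves the claim.

For a fast budget let $x=\lambda w_t^*(\sigma)$. Then $x/d_t=t^{1-\kappa+o(1)}$, which tends to infinity and is $o(t)$. Thus $d_s\sim d_t$ on the support of the weights, and
$$R_t(x)\sim x^3/(3d_t)\sim2\sigma^2\lambda^3\kappa\ln t .\tag{4}$$
The first factor is $t^{\kappa-1+o(1)}$, so the terms are $t^{-1+\kappa(1-\lambda^3)+o(1)}$. ∎ (Proposition 9)

## 4 Anytime Estimator Algorithms

### 4.1 Arbitrary budgets

The algorithm in Figure 1 widens its interval by the budget at each step. At each checkpoint it tries to replace the interval by a narrower one.

```
procedure DriftEstimator(checkpoints 𝒯, margins x_t, guess v)
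  m := 1/2;  ε := 1/2;
  for t = 1, 2, ... do
    read X_t;
    if t > 1 then ε := ε + d_t;
    if t ∈ 𝒯 and x_t < ε and (t, x_t, v) passes then
      m := the weighted mean of Section 3.2 for (t, x_t);
      ε := x_t;
    output (m, ε);
  end for
```
Figure 1: The estimator for arbitrary budgets

**Theorem 10** *For any budget and target with $S(w,\sigma)<\infty$, there is a correct estimator such that, on every admissible sequence, with probability 1,*
$$\limsup_t\ \epsilon_t/w_t\le\max\{1,\bar\sigma/\sigma\}.$$

**Proof.** Fix $\lambda>1$ and $\eta>0$. Take $\mathcal T$ from Lemma 6, and delete an initial segment so that $2\sum_{\mathcal T}p_t\le\delta$. Run Figure 1 with $x_t=\lambda w_t$ and $v=\lambda^2\sigma^2$.

We have $R_t(\lambda w_t)\ge\lambda^2R_t(w_t)$. By Theorem 7, checkpoint $t$ installs a wrong interval with probability at most $2p_t$. Widening preserves coverage, so the estimator is correct.

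Suppose $\bar\sigma^2<v$, and choose $u>0$ with $\bar\sigma^2+u<v$. Along $\mathcal T$ we have $x_t\to0$ and $R_t(x_t)\to\infty$. So the largest weight $\nu=x_t^2/R_t(x_t)$ tends to 0, and Lemma 5 gives $\limsup E\hat v\le\bar\sigma^2$. For large $t\in\mathcal T$ it also gives
$$\Pr[\hat v\ge E\hat v+u]\le\exp\big(-u^2R_t(x_t)/(2x_t^2)\big)\le p_t .$$
By Borel–Cantelli, almost surely all but finitely many checkpoints pass. Then eventually $\epsilon_t\le\lambda w_s+D_t-D_s\le\lambda e^\eta w_t$, where $s$ is the last checkpoint. Combine these estimators over rational $\lambda>1$ and $\eta>0$. ∎ (Theorem 10)

**Corollary 11** *For a slow or fast budget, one correct estimator satisfies $\epsilon_t\le(1+o(1))w_t^*(\sigma)$ almost surely, for every $\sigma>0$ and every admissible sequence with $\bar\sigma\le\sigma$.*

**Proof.** Use Proposition 9, and combine the estimators for the targets $\lambda w^*(\sigma')$ over rational $\lambda>1$ and $\sigma'>0$. The constants in (2) and (3) are continuous in $\sigma$. ∎

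### 4.2 A smaller margin on i.i.d. trials

**Theorem 12** *For a fast budget, there is a correct estimator with the guarantee of Corollary 11 that also satisfies*
$$\epsilon_t\le(c+o(1))\,w_t^*(\sigma)$$
*almost surely on every i.i.d. sequence of variance $\sigma^2>0$.*

The estimator reports narrow intervals until an alarm indicates that the trials are not i.i.d. Each movement of the mean may cause an error, but it will be much more likely to cause an alarm. The width needed for this is determined by a geometric fact.

For functions on $[-1,1]$ put
$$\langle f,g\rangle=3\int_{-1}^1fg,\qquad\|f\|^2=\langle f,f\rangle,\qquad\|f\|_-^2=3\int_{-1}^0f^2 .$$

**Lemma 13** *Let $f,g$ be 1-Lipschitz on $[-1,1]$, and let $0\le\gamma\le1/4$. If*
$$\|f-g\|_-\le(1-\|f\|)_++(1-\|g\|)_++2\gamma,$$
*then $|f(0)-g(0)|\le2(c+\gamma)$.*

**Proof of Theorem 12.** Fix $v>0$, $\gamma\in(0,1/20)$ and an integer $n\ge3/\gamma$. Let $\zeta>0$ be small enough in terms of $\gamma$, as required for (6) below.

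*Construction.* Let $T_j=\lceil e^{\sqrt j}\rceil$. We work separately in each epoch $[T,T')=[T_j,T_{j+1})$ with $j\ge j_0$. Define
$$\ell=\kappa\ln T,\qquad b=\Big\lceil\frac{(6v\ell)^{1/3}}{n\,(LT^{-\alpha})^{2/3}}\Big\rceil,\qquad h=nb,\qquad w=h\max_{T-h<s\le T'+h}d_s .$$
Since $T'/T\to1$,
$$b=T^{1-\kappa+o(1)},\qquad w\sim w_T^*(\sqrt v),\qquad hw^2\sim6v\ell .\tag{5}$$

The *grid times* are the numbers $T,T+b,T+2b,\dots$ below $T'$. The *window* of a grid time $t$ is $(t-h,t+h]$. It consists of the $2n$ *blocks* $(t+(i-1)b,\,t+ib]$, $-n<i\le n$.

Let $m$ be the average of the first $\lfloor T/2\rfloor$ trials. For large $T$ these precede all windows of the epoch. Let $Y_t$ be the step function whose value on $((i-1)/n,i/n]$ is the average of $(X_s-m)/w$ over block $i$.

The epoch raises an *alarm* in either of two cases:

- at the end of one of its blocks, if the equally weighted sample variance of that block differs from $v$ by more than $\zeta v$;
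- at time $t+h$, if $t$ is a grid time and $\|Y_t\|>1+\gamma$.

Suppose the epoch has raised no alarm up to and including a grid time $t$. The estimator then outputs the smallest closed interval containing
$$\big\{m+wf(0):\ f\text{ is 1-Lipschitz on }[-1,1],\ \ \|Y_t-f\|_-\le(1-\|f\|)_++5\gamma\big\},$$
or $\{m\}$ if this set is empty. This uses only trials up to time $t$. By the triangle inequality and Lemma 13, the margin is at most $(c+5\gamma)w$.

Until the next grid time or the end of the epoch, this interval is widened by the budget, which adds at most $w/n\le\gamma w$. At all remaining times the output is $[0,1]$.

*Noise estimates.* Fix an admissible sequence and condition on $m$. The following estimates hold for large $T$, uniformly in the sequence and in $m$.

Call a block *regular* if the average of $\mathrm{Var}(X_s)$ over it is within $2\zeta v$ of $v$. By Lemma 5 and (5), outside an exceptional event of probability $O(1/T)$, every block has sample variance within $\zeta v/2$ of this average. In that case every irregular block raises an alarm.

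Let $f_t$ be the linear interpolation of the values $f_t((s-t)/h)=(\mu_s-m)/w$, $|s-t|\le h$. It is 1-Lipschitz, so $\|EY_t-f_t\|\le\sqrt6/n\le\gamma$. Put $W_t=Y_t-EY_t$.

Let $e$ be a step function of norm 1, with values $e_i$ that vanish on irregular blocks. Then $\sum e_i^2=n/3$ and
$$\langle W_t,e\rangle=\frac3{hw}\sum_ie_i\sum_{s\in\text{block }i}(X_s-\mu_s).$$
By (5), the variance of this sum lies between $(1-3\zeta)/(2\ell)$ and $(1+3\zeta)/(2\ell)$. Its terms are $O(w/\ell)=o(1/\ell)$. Thus both parts of Lemma 4 apply at levels $z\in[\gamma,2]$.

Also, $\|W_t\|\le(1+\zeta)\max_e\langle W_t,e\rangle$, where $e$ ranges over a finite net of unit step functions depending only on $n$ and $\zeta$. For small $\zeta$ and large $T$, a window with only regular blocks therefore satisfies
$$\Pr[\|W_t\|>z]\le e^{-(z^2-\gamma^2)\ell},\qquad\Pr[\langle W_t,e\rangle>z]\ge e^{-(z^2+\gamma^2)\ell}\tag{6}$$
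for all $z\in[\gamma,2]$ and all unit step functions $e$. The first bound holds for $\|W_t\|_-$ as soon as the blocks in $(t-h,t]$ are regular.

*Correctness.* Let $\beta_t=(1-\|f_t\|)_+$. A wrong interval at grid time $t$ requires the event
$$M_t=\{\|W_t\|_->\beta_t+4\gamma\},$$
since otherwise $f_t$ is among the functions defining the interval.

Let $s^*$ be the end of the first irregular block, or $\infty$ if there is none. Outside the exceptional event, the output is $[0,1]$ at all grid times $t\ge s^*$. At most $n$ grid times satisfy $t<s^*\le t+h$, and for each of them $\Pr[M_t]\le e^{-15\gamma^2\ell}$ by (6).

All other grid times before $s^*$ have regular windows. For these let $q_t=\Pr[\|Y_t\|>1+\gamma]$. Choose a unit step function $e$ with $\langle EY_t,e\rangle=\|EY_t\|$. Then $\|Y_t\|\ge\|f_t\|-\gamma+\langle W_t,e\rangle$, so
$$q_t\ge\Pr[\langle W_t,e\rangle>\beta_t+2\gamma].$$
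Since $(\beta_t+4\gamma)^2-(\beta_t+2\gamma)^2\ge12\gamma^2$, the bounds (6) give
$$\Pr[M_t]\le e^{-10\gamma^2\ell}q_t .$$

Split these grid times into $2n$ classes according to their residue modulo $2h$. Within a class the windows are disjoint, hence independent. An error at $t$ requires both $M_t$ and the absence of alarms from earlier windows in its class. The error probability of a class is thus at most
$$\sum_t\Pr[M_t]\prod_{t'<t}(1-q_{t'})\le e^{-10\gamma^2\ell}\sum_tq_t\prod_{t'<t}(1-q_{t'})\le e^{-10\gamma^2\ell},$$
where $t,t'$ range over the class.

So the epoch errs with probability at most $3nT^{-10\gamma^2\kappa}+O(1/T)$. This is summable over $j$, and we choose $j_0$ so that the total is at most $\delta$.

*Efficiency.* Let the trials be i.i.d. with mean $\mu$ and $|\sigma^2-v|\le\zeta v/2$. All blocks are regular, and a variance alarm has probability $O(1/T)$.

Since $Tw^2=T^{\kappa+o(1)}$, Bernstein's inequality gives $|m-\mu|\le\gamma w/5$ with probability $1-O(1/T)$. In that case $\|EY_t\|\le\gamma/2$, and an alarm requires $\|W_t\|>1+\gamma/2$. By (6) this has probability at most $e^{-(1+\gamma/2)\ell}$ per grid time. There are at most $e^{(1+o(1))\ell}$ grid times.

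By Borel–Cantelli, only finitely many epochs raise an alarm. Hence $\limsup\epsilon_t/w_t^*(\sqrt v)\le c+6\gamma$ almost surely. Combine these estimators over rational $v$ and $\gamma$, together with the estimator of Corollary 11. ∎ (Theorem 12)

## 5 Lower Bounds

In this section $P$ is any distribution on $[0,1]$ with mean $\mu$ and variance $\sigma^2>0$. We represent the randomness of an estimator by an independent seed.

### 5.1 Arbitrary budgets

**Theorem 14** *Suppose that $S(w,\sigma)=\infty$. Let $0<\lambda<1$ and $\theta_0>0$. For every correct estimator there is an admissible sequence $X_t\sim P_{\theta_t}$, with all $|\theta_t|\le\theta_0$, on which*
$$\Pr[\,\epsilon_t>\lambda w_t\text{ for infinitely many }t\,]\ge1-\delta .$$

As in [5], we encode a sequence of labels in the distribution and add up the probabilities of a first decoding error. Here each label is the slope of the mean along one part of the budget. A neutral label lets us keep the exact constant.

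**Proof.** Choose $\lambda'\in(\lambda,1)$. Choose an integer $K\ge4$ so large that $\eta=1/K$ satisfies
$$\lambda'(1-\eta)>\lambda+\eta,\qquad(1+\eta)\lambda'^2\le1 .$$
Decrease $\theta_0$ so that Lemma 8 applies. Take times $t_k$ from Lemma 6, and write
$$u_k=w_{t_k},\qquad y_k=D_{t_k}-u_k,\qquad \Delta_k=y_{k+1}-y_k .$$
After deleting an initial segment, $3u_1\le\theta_0$. We have $\Delta_k\ge Ku_{k+1}$ and $\Delta_k\ge u_k-u_{k+1}$, and hence $\Delta_k\ge(1-\eta)u_k$. Define
$$G_k(y)=\begin{cases}(u_k-|y-y_k-u_k|)_+&\text{if }\Delta_k\ge2u_k,\\ \min\{(y-y_k)_+,\,u_k,\,\Delta_k\}&\text{otherwise.}\end{cases}$$
Each $G_k$ is 1-Lipschitz, varies only on $[y_k,y_{k+1}]$, and satisfies
$$0\le G_k(y)\le(y-y_k)_+,\qquad G_k(D_{t_k})\ge(1-\eta)u_k .\tag{7}$$
Functions of the first kind are positive on disjoint sets. For those of the second kind, $u_{k+1}\le\Delta_k/K\le u_k/2$. Therefore $\sum_kG_k\le3u_1$.

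Draw independent labels $\xi_k$ uniformly from $\{-1,0,1\}$, and set
$$\theta_s=\lambda'\sum_k\xi_kG_k(D_s).$$
The function $\sum\xi_kG_k$ is 1-Lipschitz. So every choice of labels gives an admissible sequence with $|\theta_s|\le\theta_0$. Let $Q$ be the joint law of labels, trials and seed.

Put $z_k=\mu+\lambda'\sum_{j\le k}\xi_jG_j(D_{t_k})$. The tail $\sum_{j>k}\xi_jG_j$ is 1-Lipschitz and vanishes up to $y_{k+1}$, so
$$|\mu_{t_k}-z_k|\le(u_k-\Delta_k)_+\le\eta u_k .$$
Thus the event $M_k=\{|\hat\mu_{t_k}-z_k|>\epsilon_{t_k}+\eta u_k\}$ implies an error. Let $B_k$ be the event that $\epsilon_{t_k}\le\lambda u_k$ and no $M_j$ with $j<k$ occurs.

Condition on the seed and on all labels except $\xi_k$. Then $B_k$ is a set of values of $(X_1,\dots,X_{t_k})$ that does not depend on $\xi_k$. By (7), the values of $z_k$ for $\xi_k=\pm1$ are more than $2(\lambda+\eta)u_k$ apart. Hence $B_k=B^+\cup B^-$, where $B^\pm$ is the part of $B_k$ on which $M_k$ would hold if $\xi_k=\pm1$.

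Apply Lemma 8 to $B^\pm$, changing $\xi_k$ from 0 to $\pm1$. By (7), $I\le\lambda'^2R_{t_k}(u_k)/(2\sigma^2)$. Adding the two bounds and removing the conditioning gives, for every $A>0$,
$$Q(B_k\cap M_k)\ge\frac{e^{-A}}3\,p_{t_k}\Big(Q(B_k\mid\xi_k=0)-\frac4{\eta A}\Big).\tag{8}$$

Suppose that $\epsilon_t\le\lambda w_t$ holds eventually with $Q$-probability greater than $\delta$. Then for some $t_0$ the event
$$H=\{\text{no error occurs, and }\epsilon_t\le\lambda w_t\text{ for all }t\ge t_0\}$$
has positive probability. The variables $\mathbf 1\{\xi_k=0\}-1/3$ are orthogonal with equal norms, so Bessel's inequality gives $Q(H\mid\xi_k=0)\to Q(H)$. Also $H\subseteq B_k$ for large $k$.

With $A$ large, the right side of (8) is therefore eventually at least a positive constant times $p_{t_k}$. The events $B_k\cap M_k$ are disjoint, while $\sum p_{t_k}=\infty$. This is a contradiction.

So $\epsilon_t>\lambda w_t$ infinitely often with $Q$-probability at least $1-\delta$. The same must hold for some fixed choice of labels. ∎ (Theorem 14)

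Proposition 9 now gives the converse of Corollary 11.

**Corollary 15** *For a slow or fast budget, the conclusion of Theorem 14 holds with $w=w^*(\sigma)$.*

### 5.2 I.i.d. trials

The next bound holds at $P$ itself, and at nearly all times.

**Theorem 16** *Let the budget be fast and let $0<\lambda<1$. Run any correct estimator on i.i.d. trials from $P$. With probability at least $1-\delta$, the set*
$$\{t:\ \epsilon_t<\lambda c\,w_t^*(\sigma)\}$$
*has natural density zero.*

We insert bumps in the mean that are too rare to detect, but frequent enough that narrow intervals will miss one. The undetectability step is a form of the sparse detection bound of Ingster [10]; see also [4].

**Proof.** Put $x_t=\lambda c\,w_t^*(\sigma)$, $\rho=(\lambda c)^{3/2}$ and $q=\sqrt2\rho$. We may increase $\lambda$, so assume $1/2<q<1$. Since $\rho<\sqrt2-1$, we have $\rho<1-q$. Choose $\beta$ with
$$\rho^2<1-\beta<(1-q)^2 .\tag{9}$$

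Let $T_k=\lfloor(k\ln k)^{1/\kappa}\rfloor$ and $B_k=(T_k,T_{k+1}]$. Then $|B_k|\asymp T_k/k\asymp T_k^{1-\kappa}\ln k$, and $\kappa\ln t\sim\ln k$ for $t\in B_k$.

A *bump at $t$* is one of the two sequences $\theta_s=\pm(x_t-|D_s-D_t|)_+$. For $t\in B_k$, its support has length $O(T_k^{1-\kappa}(\ln k)^{1/3})=o(|B_k|)$. Let $I_k$ consist of those $t\in B_k$ whose bumps are supported in $B_k\setminus\{T_{k+1}\}$. Then $|I_k|\sim|B_k|$. As in (4), uniformly for $t\in I_k$,
$$\sum_{s\le t}\frac{\theta_s^2}{2\sigma^2}\sim\rho^2\ln k,\qquad\sum_s\frac{\theta_s^2}{2\sigma^2}\sim q^2\ln k .\tag{10}$$

Define a mixture $Q$ as follows. Independently for each $k\ge k_0$, with probability $k^{-\beta}$, place one bump in $B_k$, with uniform sign and uniform position in $I_k$. Put $\theta_s=0$ elsewhere, and draw $X_s\sim P_{\theta_s}$. Every resulting sequence is admissible.

*The bumps cannot be detected.* Let $\Lambda$ be the likelihood ratio of one bump in $B_k$ against i.i.d. trials from $P$. Let $p=1/q\in(1,2)$. Taylor expansion of each factor of $\Lambda^p$, together with (10), gives
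$$E_P\Lambda^p=k^{p(p-1)q^2+o(1)}=k^{1-q+o(1)} .$$
The likelihood ratio of $Q$ on $B_k$ is $1+k^{-\beta}(\bar\Lambda-1)$, where $\bar\Lambda$ averages $\Lambda$ over signs and positions. For $y\ge-1$ we have $(\sqrt{1+y}-1)^2\le\min\{y^2,|y|\}\le|y|^p$. By Jensen's inequality, the squared Hellinger distance on $B_k$ is therefore at most
$$k^{-\beta p}E_P|\bar\Lambda-1|^p\le k^{-\beta/q+1-q+o(1)} .$$
This is summable, because (9) gives $\beta>2q-q^2$. Squared Hellinger distance is subadditive over independent blocks. So, as $k_0\to\infty$, the law of the trials under $Q$ tends to $P^\infty$ in total variation.

*Narrow intervals cause errors.* Let $F_k$ be the fraction of $t\in I_k$ with $\epsilon_t<x_t$. Let $\pi_k$ be its expectation when the seed and the trials before $B_k$ are fixed, and the trials in $B_k$ are drawn from $P$. This is a function of the seed and the earlier trials, and it does not depend on $k_0$.

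If $\epsilon_t<x_t$, the interval misses $\mu+x_t$ or $\mu-x_t$. Apply Lemma 8 to each of these two events and the corresponding bump. Use only the trials of $B_k$ up to time $t$, and take $A=\eta\ln k$.

Average over positions and signs, and use (10). Given the seed and all trials and bumps before $B_k$, the $Q$-probability of an error in $B_k$ is at least
$$\tfrac12\,k^{-\beta-(1+\eta)\rho^2-\eta-o(1)}\Big(\pi_k-\frac4{\eta^2\ln k}\Big)_+ .$$
By (9), for small $\eta$ the factor in front of the parenthesis is eventually at least $1/k$.

Lévy's extension of the Borel–Cantelli lemma [17, §12.15] states that adapted events occur infinitely often almost surely on the set where the sum of their conditional probabilities diverges. With $Q$-probability at least $1-\delta$ no error occurs. With at least that probability, then,
$$\sum_k\frac1k\Big(\pi_k-\frac4{\eta^2\ln k}\Big)_+<\infty .$$
By Kronecker's lemma this implies $N^{-1}\sum_{k\le N}\pi_k\to0$.

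The last event depends only on the seed and the trials, and not on $k_0$. Letting $k_0\to\infty$ shows that it has probability at least $1-\delta$ under $P^\infty$. Under that law, $F_k-\pi_k$ are bounded martingale differences, so their averages tend to 0 almost surely. Hence $\sum_{k\le N}F_k=o(N)$ with probability at least $1-\delta$.

In that case the number of $t\le T_{N+1}$ with $\epsilon_t<x_t$ is at most
$$O(1)+\sum_{k\le N}|B_k|\,(F_k+o(1))=O(T_N/N)\cdot o(N)=o(T_N).$$
∎ (Theorem 16)

## 6 Future Work

Two questions remain open here. First, for slow budgets with $\tau>0$ we know the optimal worst-case margin, but not the optimal margin on i.i.d. inputs.

Second, the proof of Theorem 12 relies on independence. If the mean could react to past trials, it might cut short a movement that is about to raise an alarm. We do not know the optimal constant in that model.

## Appendix: Proof of Lemmas

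**Proof of Lemma 5.** By independence,
$$E\hat v=\bar v-\sum\pi_s^2\,\mathrm{Var}(X_s)+\Big[\sum\pi_s\mu_s^2-\Big(\sum\pi_s\mu_s\Big)^2\Big].$$
The subtracted sum lies in $[0,\nu]$, and the bracket lies in $[0,x^2]$.

On $[0,1]^t$ we have $|\partial\hat v/\partial X_s|\le2\pi_s$. The bounded differences inequality [14] therefore bounds each tail by $\exp(-2u^2/\sum4\pi_s^2)\le\exp(-u^2/(2\nu))$. ∎ (Lemma 5)

**Proof of Lemma 6.** Define $C_1=0$ and
$$C_t-C_{t-1}=\ln\frac{w_{t-1}+d_t}{w_t}=\ln\Big(1+\frac{a_t-a_{t-1}}{w_t}\Big).$$
This sequence is nondecreasing, and $C_t\ge\ln(w_1/w_t)\to\infty$. The series is $\sum\omega_tp_t$, where $\omega_t=1-e^{-(C_t-C_{t-1})}$. For $s\le t$,
$$w_s+D_t-D_s\le e^{C_t-C_s}w_t,\qquad a_t-a_s\ge(C_t-C_s)\,w_t .\tag{11}$$
The first inequality follows by induction on $t$. The second follows from $\ln(1+x)\le x$ and the monotonicity of $w$.

For part 1, let $U$ be uniform on $[0,\eta)$. Let $\mathcal T$ be the set of $t$ for which $(C_{t-1},C_t]$ meets $U+\eta\mathbb Z$. This set is infinite, and
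$$\Pr[t\in\mathcal T]=\min\{1,(C_t-C_{t-1})/\eta\}\le\omega_t/(1-e^{-\eta}).$$
So $\sum_{\mathcal T}p_t$ has finite expectation, and we fix $U$ for which it is finite. If $s$ is the last element of $\mathcal T$ up to $t$, then $(C_s,C_t]$ misses $U+\eta\mathbb Z$. Thus $C_t-C_s<\eta$, and (11) applies.

For part 2, group the times $t\ge2$ by the value of $\lfloor C_t\rfloor$. Each group is finite, and $\sum\omega_t\le2$ over it: its first time contributes at most 1, and the others together contribute at most 1.

Choose a time maximizing $p_t$ in each nonempty group. The sum of $p_t$ over the chosen times diverges. It still diverges over the groups in some residue class modulo $K+1$. Consecutive chosen times in that class differ by at least $K$ in $C$, and (11) applies. ∎ (Lemma 6)

**Proof of Lemma 8.** Let $Z_s=(X_s-\mu)/\sigma^2$ and $U_s=(\theta_s'-\theta_s)Z_s/(1+\theta_sZ_s)$. Then $dQ'/dQ=e^{-J}$, where $J=-\sum\ln(1+U_s)$. Under $Q$ the $U_s$ are independent and centered, with
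$$|U_s|=O(\theta_0),\qquad EU_s^2=(1+O(\theta_0))\,(\theta_s-\theta_s')^2/\sigma^2 .$$
The constants depend only on $P$. For small $\theta_0$, Taylor expansion gives $EJ\le(1+\eta/2)I$ and $\mathrm{Var}(J)\le4I$. By Chebyshev's inequality,
$$Q\big(J>(1+\eta)I+A\big)\le\frac{4I}{(\eta I/2+A)^2}\le\frac2{\eta A}.$$
Integrating $e^{-J}$ over the part of $B$ outside this event gives the claim. ∎ (Lemma 8)

**Proof of Lemma 13.** Let $y=\min\{1,|f(0)-g(0)|/2\}$. Since $c+\gamma<1$, it suffices to prove $y\le c+\gamma$. We have $|f(u)-g(u)|\ge2(y-|u|)_+$, so
$$\|f-g\|_-\ge2y^{3/2},\qquad\|f-g\|\ge2\sqrt2\,y^{3/2}.$$

If $\|f\|,\|g\|\le1$, then
$$2(1+\sqrt2)\,y^{3/2}\le\|f-g\|_-+\|f\|+\|g\|\le2+2\gamma .$$
Hence $y\le c(1+\gamma)^{2/3}\le c+\gamma$.

If both norms exceed 1, then $y\le\gamma^{2/3}\le4^{-2/3}<c$.

In the remaining case we may assume $\|g\|\le1<\|f\|$, so that $\|f-g\|_-+\|g\|\le1+2\gamma$. Define two probability densities, each zero outside the stated ranges:
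$$K(u)=2(1+u)\ \text{ on }[-1,0],\qquad M(u)=\begin{cases}4(1+3u)&\text{on }[-1/3,0],\\2(1-3u)&\text{on }(0,1/3].\end{cases}$$
Direct integration gives
$$\int|u|K=\tfrac13,\quad\int|u|M=\tfrac19,\quad\int K^2=\tfrac43,\quad\int M^2=\tfrac{20}9,\quad\int KM=\tfrac{32}{27}.$$
In particular $\int(K-M)^2=32/27<4/3$. Now write
$$f(0)-g(0)=\Big(f(0)-\int Kf\Big)+\int K(f-g)+\int(K-M)g+\Big(\int Mg-g(0)\Big).$$
Bound the outer terms by the Lipschitz condition and the inner terms by Cauchy–Schwarz:
$$|f(0)-g(0)|\le\tfrac13+\tfrac23\|f-g\|_-+\tfrac23\|g\|+\tfrac19\le\tfrac{10}9+\tfrac43\gamma .$$
Finally $5/9<c$, because $(5/9)^3<0.1715<3-2\sqrt2=c^3$. ∎ (Lemma 13)
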